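# SLOPES OF A VECTOR-VALUED MAP AND LIPSCHITZ DIFFERENTIABILITY SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the metric measure spaces on which the lower slope of Bednarczuk and Kruger can be computed from linear scalarizations. Let $X$ be a complete separable metric space with a finite Borel measure. Let $Y$ be a Banach space of dimension at least two, ordered by a closed pointed convex cone with nonempty interior. The lower slope of every Lipschitz map $X\to Y$ equals almost everywhere the infimum of the strong slopes of its normalized positive scalarizations if and only if $X$ is a Lipschitz differentiability space in the sense of Cheeger. On any other $X$ there is a Lipschitz map for which every point is a global Pareto minimum, while on a set of positive measure all these strong slopes are bounded away from zero. The proof rests on a new scalar criterion: $X$ is a Lipschitz differentiability space as soon as the strong slope of every Lipschitz function vanishes almost everywhere on the preimage of each Lebesgue null set. For an infinite-dimensional reflexive $Y$ with a normal cone, the corresponding formula for the upper slope characterizes the spaces on which $Y$-valued Lipschitz maps are differentiable almost everywhere.

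*Mathematics Subject Classification.* 49J52, 30L99, 90C29.

*Key words and phrases.* Vector-valued map, slope, multiplier rule, Lipschitz differentiability space.

## 1. Introduction

The strong slope of De Giorgi, Marino and Tosques [11] measures the rate of steepest descent of a function on a metric space. Bednarczuk and Kruger [7] defined two analogues, the lower and the upper slope, for maps with values in an ordered normed space. Ha [13] expressed them through the signed distance to the ordering cone and developed their calculus.

These slopes are defined on any metric space, but the formulas of [13] that compute them need a linear domain. For a linear map into $\mathbb R^n$, for instance, the lower slope is the distance from the origin to the convex hull of the components [13, Theorem 3.4 and Proposition 3.8]. In other words, it is the least strong slope of a convex combination of the components.

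In this form the statement makes sense on every metric space. It contains a multiplier rule of Fritz John type: at a Pareto minimum, some convex combination of the objectives has zero strong slope. For Lipschitz maps the rule can fail at individual points, even on the line. It is therefore natural to ask on which metric measure spaces it holds almost everywhere. We have not found this question in the literature.

The answer involves a class of spaces of quite different origin. Cheeger [9] extended Rademacher's theorem to doubling spaces with a Poincaré inequality, such as Carnot groups. Spaces satisfying the conclusion of his theorem are called Lipschitz differentiability spaces. They have been characterized by comparing upper and lower pointwise Lipschitz constants [15, 2, 17] and by families of curve fragments [2]. More recently, Bate, Eriksson-Bique and Soultanis [3, Theorem 1.7] characterized them by an inequality between the pointwise Lipschitz constant and a gradient taken along fragments.

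We prove that both the formula for the lower slope and the multiplier rule characterize Lipschitz differentiability spaces. Here the domain is complete and separable, the measure is finite, and the target is any Banach space of dimension at least two with a closed pointed convex cone having interior points. No Radon–Nikodým property is needed, so the maps need not be differentiable. Sufficiency is a short application of results and methods of Bate [2] and of Cheeger, Kleiner and Schioppa [10]. Necessity is the main part of the paper. It passes through a scalar criterion, Theorem 4.1, which tests only functions that map a compact set onto a null set. Its hypothesis is formally weaker than that of the criterion in [3].

Section 2 introduces scalarized slopes and recalls charts. In Section 3 we compute the lower slope on a chart, and in Section 4 we prove the scalar criterion. Section 5 contains the characterization by multipliers and its Euclidean form. Section 6 treats the upper slope for infinite-dimensional reflexive targets with a normal cone.

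**Notations.** Throughout, $(X,d)$ is a complete separable metric space with a finite Borel measure $\mu$. On $X$, "a.e." refers to $\mu$. Open balls are denoted by $B(x,r)$, and Lebesgue measure by $\mathcal L^p$. Further, $Y\ne\{0\}$ is a real Banach space ordered by a closed pointed convex cone $K$. We assume $\operatorname{int}K\neq\emptyset$ whenever the lower slope is involved.

We write $\operatorname{LIP}(f)$ for the Lipschitz constant of $f$. For real-valued $u$ and vector-valued $f$ we put
$$|\nabla u|(x)=\limsup_{y\to x}\frac{[u(x)-u(y)]_+}{d(x,y)},\qquad \operatorname{Lip}f(x)=\limsup_{y\to x}\frac{\|f(y)-f(x)\|}{d(x,y)} .$$
All such upper limits are zero at isolated points. For continuous maps they are Borel functions of $x$. Note that $\operatorname{Lip}u=\max\{|\nabla u|,|\nabla(-u)|\}$.

We use freely the inner regularity of $\mu$ and McShane's extension theorem. We also use the following consequence of compactness. If each $x$ in a compact set admits a $y$ satisfying finitely many given strict inequalities between continuous functions of $(x,y)$, then the points $y$ can be chosen so that these inequalities hold with a uniform margin.

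## 2. Scalarized slopes and charts

This section fixes the two formulas under study and the facts about charts that we need.

The signed distance $\Delta_{-K}=d_{-K}-d_{Y\setminus(-K)}$ is sublinear and 1-Lipschitz [18]. Put
$$\Lambda:=\partial\Delta_{-K}(0).$$
This is a weak$^*$ compact convex set of positive functionals of norm at most one, and $\Delta_{-K}(z)=\max_{\lambda\in\Lambda}\lambda(z)$. If $e\in\operatorname{int}K$, then
$$\lambda(e)\ge-\Delta_{-K}(-e)>0\qquad\text{for all }\lambda\in\Lambda. \tag{1}$$

Let $f:X\to Y$ be Lipschitz. We use the lower and upper slopes in the form given by [13, Theorems 3.1 and 3.2]:
$${}^-|\nabla f|(x)=\limsup_{y\to x}\frac{[-\Delta_{-K}(f(y)-f(x))]_+}{d(x,y)},\qquad {}^+|\nabla f|(x)=\limsup_{y\to x}\frac{d_{-K}(f(x)-f(y))}{d(x,y)} .$$
A point $x$ is a *global Pareto minimum* if $f(y)\le f(x)$ implies $f(y)=f(x)$. The lower slope vanishes at such a point.

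**Definition 2.1.** *The lower and upper scalarized slopes of $f$ are*
$$m_f(x):=\inf_{\lambda\in\Lambda}|\nabla(\lambda\circ f)|(x),\qquad M_f(x):=\sup_{\lambda\in\Lambda}|\nabla(\lambda\circ f)|(x).$$

The function $\lambda\mapsto|\nabla(\lambda\circ f)|(x)$ is Lipschitz, so the infimum is attained when $\dim Y<\infty$. In that case $m_f(x)=0$ says that a multiplier exists at $x$. If $X$ is a normed space, $|\nabla(\lambda\circ f)|(x)=0$ means that $0$ is a Fréchet subgradient of $\lambda\circ f$ at $x$.

**Proposition 2.1.** *At every point, ${}^-|\nabla f|\le m_f\le M_f\le{}^+|\nabla f|$. Moreover, $M_f(x)={}^+|\nabla f|(x)$ if, for every sequence $y_k\to x$ with $y_k\neq x$, the quotients $(f(x)-f(y_k))/d(x,y_k)$ have a norm convergent subsequence.*

*Proof.* The inequalities follow from
$$[-\Delta_{-K}(-z)]_+=\min_{\lambda\in\Lambda}[\lambda(z)]_+,\qquad d_{-K}(z)=\max_{\lambda\in\Lambda}[\lambda(z)]_+.$$
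For the last assertion, take a sequence realizing the upper slope whose quotients converge to some $z$. Then choose $\lambda\in\Lambda$ with $[\lambda(z)]_+=d_{-K}(z)$. □

Thus the upper formula $M_f={}^+|\nabla f|$ always holds when $\dim Y<\infty$. The lower formula does not.

**Example 2.1.** *Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $f(t)=(t-|t|/2,\,-t-|t|/2)$. The first component is strictly increasing and the second is strictly decreasing, so every point is a global Pareto minimum. However, $|\nabla(\lambda\circ f)|(0)=|\lambda_1-\lambda_2|+(\lambda_1+\lambda_2)/2$, and $m_f(0)=1/2$.*

Let $\varphi:X\to\mathbb R^n$ be Lipschitz. We call $f$ *differentiable at $x$ with respect to $\varphi$* if there is a unique linear map $Df(x):\mathbb R^n\to Y$ such that
$$f(y)-f(x)=Df(x)(\varphi(y)-\varphi(x))+o(d(x,y)).$$

**Definition 2.2.** *A chart is a pair $(U,\varphi)$, with $U\subset X$ Borel and $\varphi:X\to\mathbb R^n$ Lipschitz, such that every real Lipschitz function is differentiable with respect to $\varphi$ a.e. on $U$. The space $X$ is a Lipschitz differentiability space if countably many charts cover almost all of $X$.*

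We allow $n=0$. Up to a null set, such a chart consists of isolated points [2, Remark 3.2], so this agrees with the usual definition.

Among the countable unions of charts choose one, $X_r$, of maximal measure, and put $X_s:=X\setminus X_r$. Then $X_s$ contains no chart of positive measure, and $X$ is a Lipschitz differentiability space exactly when $\mu(X_s)=0$.

For $a\in\mathbb R^n$ put $|a|_x:=\operatorname{Lip}(a\cdot\varphi)(x)$. We say that $\varphi$ is *independent* at $x$ if this seminorm is a norm, and we then denote the dual norm by $\|\cdot\|_x$. The points of independence form a Borel set, which contains almost all of $U$ if $(U,\varphi)$ is a chart. For real $u$ differentiable at $x$ we have $\operatorname{Lip}u(x)=|Du(x)|_x$, and $Du$ is Borel.

A *fragment* is a bi-Lipschitz map $\gamma:\Omega\to X$, where $\Omega\subset\mathbb R$ is compact. We use one deep result, Bate's theorem on the existence of Alberti representations in all directions [2, Theorem 9.5], in the following weak form.

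> Let $(U,\varphi)$ be a chart with $n\geq1$, let $E\subset U$ be Borel with $\mu(E)>0$, and let $\mathcal C=\{v: v\cdot w\ge(1-\theta)|v|\}$, where $|w|=1$ and $0<\theta<1$. Then there is a fragment $\gamma:\Omega\to E$ with $\mathcal L^1(\Omega)>0$ and $(\varphi\circ\gamma)'\in\mathcal C\setminus\{0\}$ almost everywhere on $\Omega$.

**Proposition 2.2.** *Let $(U,\varphi)$ and $E$ be as above. Let $\Phi_x(v)$ be Borel in $x\in E$, and continuous and positively homogeneous in $v\in\mathbb R^n$. Suppose that each $\Phi_x$ takes a negative value. Then there is a fragment $\gamma:\Omega\to E$ with $\mathcal L^1(\Omega)>0$ and $\Phi_{\gamma(t)}((\varphi\circ\gamma)'(t))<0$ for almost every $t\in\Omega$.*

*Proof.* Let $w$ range over a countable dense subset of the sphere and $\theta$ over the rationals in $(0,1)$. The Borel sets $\{x\in E:\Phi_x<0\text{ on }\mathcal C\setminus\{0\}\}$ cover $E$. Apply Bate's theorem to one that has positive measure. □

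## 3. The lower slope on a chart

Here we prove the lower formula on a chart, for an arbitrary target. The speed of a fragment is controlled by countably many distance functions, as in [1] and [10].

**Theorem 3.1.** *Let $(U,\varphi)$ be a chart, let $\operatorname{int}K\ne\emptyset$, and let $f:X\to Y$ be Lipschitz. Then ${}^-|\nabla f|=m_f$ a.e. on $U$.*

*Proof.* If $n=0$, both sides vanish a.e., so let $n\ge1$. The closed linear span $Y_0$ of $f(X)$ is separable. Hence there is a countable set $\Lambda_0\subset\Lambda$, closed under rational convex combinations, such that $\Delta_{-K}=\sup_{\lambda\in\Lambda_0}\lambda$ on $Y_0$. Let $(z_j)$ be dense in $X$ and put $d_j=d(z_j,\cdot)$. After removing a null set from $U$, we may assume that all the functions $d_j$ and $\lambda\circ f$, $\lambda\in\Lambda_0$, are differentiable on $U$.

For $x\in U$ let $\Gamma_x$ be the closure of $\{D(\lambda\circ f)(x):\lambda\in\Lambda_0\}$. It is a compact convex set. Put
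$$p_x(v)=\max_{a\in\Gamma_x}a\cdot v,\qquad m(x)=\min_{a\in\Gamma_x}|a|_x .$$
These functions are Borel in $x$, and ${}^-|\nabla f|\le m_f\le m$ on $U$. It suffices to show that ${}^-|\nabla f|\ge m$ a.e. on $U$.

Suppose not. Then for some $q>0$ the set $E=\{x\in U:{}^-|\nabla f|(x)<q<m(x)\}$ has positive measure. For $x\in E$ the ball $\{a:|a|_x\le q\}$ is disjoint from $\Gamma_x$. By separation, the function
$$\Phi_x(v):=p_x(v)+q\|v\|_x$$
takes a negative value. Let $\gamma:\Omega\to E$ be given by Proposition 2.2 and write $v(s)=(\varphi\circ\gamma)'(s)$. Let $L$ be a Lipschitz constant for both $\gamma$ and $f\circ\gamma$.

Every $L$-Lipschitz function $\psi:\Omega\to\mathbb R$ satisfies, for $t<t'$ in $\Omega$,
$$\psi(t')-\psi(t)\le\int_{\Omega\cap[t,t']}\psi'(s)\,ds+L\,\mathcal L^1([t,t']\setminus\Omega).$$
For $\psi=\lambda\circ f\circ\gamma$ with $\lambda\in\Lambda_0$, the chain rule gives $\psi'(s)\le p_{\gamma(s)}(v(s))$ almost everywhere. For $\psi=d_j\circ\gamma$ it gives $\psi'(s)\le\|v(s)\|_{\gamma(s)}$, because $|Dd_j(x)|_x\le1$. Taking the suprema over $\lambda$ and over $j$ and adding, we obtain
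$$\Delta_{-K}\big(f(\gamma(t'))-f(\gamma(t))\big)+q\,d(\gamma(t'),\gamma(t))\le\int_{\Omega\cap[t,t']}\Phi_{\gamma(s)}(v(s))\,ds+(1+q)L\,\mathcal L^1([t,t']\setminus\Omega).$$
The integrand is bounded, since $\|v(s)\|_{\gamma(s)}\le L$, and it is negative almost everywhere. Choose a density point $t$ of $\Omega$ that is a Lebesgue point of the integrand with negative value. The right-hand side is then negative for all $t'>t$ in $\Omega$ close to $t$. Hence ${}^-|\nabla f|(\gamma(t))\ge q$, which contradicts $\gamma(t)\in E$. □

**Remark 3.1.** *For $Y=\mathbb R^k$ and $K=\mathbb R^k_+$, the description of $\Lambda$ in [13, Proposition 2.2] gives, a.e. on $U$,*
$${}^-|\nabla f|(x)=\min\Big\{\Big|\sum_i\lambda_iDf_i(x)\Big|_x:\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
*This is the formula for linear maps quoted in the introduction, with the derivatives in place of the components.*

## 4. Slopes and null sets of values

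This section concerns real-valued functions only. We consider the following property of $(X,d,\mu)$.

**(S)** *For every Lipschitz $u:X\to\mathbb R$ and every $N\subset\mathbb R$ with $\mathcal L^1(N)=0$, one has $|\nabla u|=0$ a.e. on $u^{-1}(N)$.*

Applying (S) to $\pm u$, we see that $|\nabla u|$ may be replaced by $\operatorname{Lip}u$.

**Theorem 4.1.** *If (S) holds, then $X$ is a Lipschitz differentiability space.*

**Remark 4.1.** *By [3, Theorem 1.7], $X$ is a Lipschitz differentiability space if and only if there are moduli of continuity $\omega_x$ such that $\operatorname{Lip}u(x)\le\omega_x(|Du|_*(x))$ a.e. for all Lipschitz $u$. Here $|Du|_*$ is the minimal upper gradient along fragments. A Lipschitz function of one variable has zero derivative almost everywhere on the preimage of a null set. Hence $|Du|_*=0$ a.e. on $u^{-1}(N)$, and the condition of [3] implies (S) directly. Thus the converse of Theorem 4.1 is known, while Theorem 4.1 strengthens the sufficiency part of that criterion.*

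The proof needs three auxiliary results. The first is the known link between porosity and doubling [16, 5]; we include its short proof.

**Proposition 4.1.** *Assume (S).*

(i) *If $A\subset X$ is closed and $v:X\to\mathbb R$ is Lipschitz, then $\operatorname{Lip}(v|_A)=\operatorname{Lip}v$ a.e. on $A$.*

(ii) *$\limsup_{r\to0}\mu(B(x,2r))/\mu(B(x,r))<\infty$ for a.e. $x$.*

*Proof.* (i) Apply (S) to $d(\cdot,A)$ and $N=\{0\}$. For a.e. $x\in A$ we get $d(y,A)=o(d(x,y))$ as $y\to x$. So replacing $y$ by an almost nearest point of $A$ changes the difference quotient of $v$ by $o(1)$.

(ii) Suppose the upper limit is infinite on a Borel set $A\subset\operatorname{supp}\mu$ of positive measure. Fix $k$. By the $5r$-covering lemma there are disjoint balls $B(x_j,2r_j)$ such that
$$r_j<1/k,\qquad \mu(B(x_j,2r_j))\ge2^k\mu(B(x_j,r_j)),\qquad A\subset\bigcup_jB(x_j,10r_j).$$
The set $H_k=\bigcup_jB(x_j,r_j)$ has measure at most $2^{-k}\mu(X)$. So, for large $k_0$, the set $A\setminus\bigcup_{k\ge k_0}H_k$ contains a compact set $P$ of positive measure.

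For $x\in P$ and $k\geq k_0$, some center $x_j$ satisfies $d(x,x_j)<10r_j<10/k$ and $d(x_j,P)\ge r_j$. Hence $\operatorname{Lip}d(\cdot,P)\ge1/10$ on $P$, contrary to (S). □

Property (ii) implies Vitali's covering theorem [14, Theorem 3.4.3]: if a family of closed balls contains arbitrarily small balls centered at each point of a set, then a countable disjoint subfamily covers almost all of that set.

For the rest of this section we assume that (S) holds and that $\mu(X_s)>0$, and we seek a contradiction. By Proposition 4.1(ii) there are a Borel set $S\subset X_s\cap\operatorname{supp}\mu$ of positive measure and constants $C,r_0>0$ such that
$$\mu(B(x,2r))\le C\mu(B(x,r))\qquad(x\in S,\ 0<r\le r_0). \tag{2}$$

The next result uses the dimension count of Keith [15].

**Proposition 4.2.** *Let $0<\eta<1$. Every Borel set $A\subset S$ of positive measure contains a compact set $P$ of positive measure carrying a 1-Lipschitz function $v:P\to\mathbb R$ such that:*

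(i) *$\operatorname{Lip}v>1/2$ a.e. on $P$, where $\operatorname{Lip}v$ is computed in $P$;*

(ii) *for each $x\in P$ there are arbitrarily small $r>0$ with $|v(y)-v(x)|\le2\eta r$ for all $y\in P\cap B(x,r)$.*

*Proof.* By (2) and the usual volume comparison, there is an integer $n$ such that, for $x\in S$ and $r\le r_0/4$, every $\eta r$-separated subset of $S\cap B(x,r)$ has fewer than $n$ points.

We claim that some Lipschitz map $\varphi:X\to\mathbb R^n$ is independent on a Borel set $A'\subset A$ of positive measure. Start with the empty tuple, and suppose that a tuple $\psi$ is independent on a subset $V\subset A$ of positive measure. If no enlarged tuple $(\psi,u)$ is independent on a subset of $V$ of positive measure, then every Lipschitz $u$ is differentiable with respect to $\psi$ a.e. on $V$. Then $(V,\psi)$ is a chart of positive measure in $X_s$, which is impossible. The claim follows by induction.

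Fix a countable dense family of norms on $\mathbb R^n$. For each $x\in A'$ there is a norm $\|\cdot\|$ in this family such that
$$\tfrac23\|a\|\le|a|_x\le\tfrac56\|a\|\qquad(a\in\mathbb R^n).$$
By compactness of the unit sphere there is also an integer $k$ such that
$$|a\cdot(\varphi(y)-\varphi(x))|\le\|a\|\,d(x,y)\qquad(a\in\mathbb R^n,\ y\in B(x,1/k)).$$
For a fixed norm and a fixed $k$, these conditions define a Borel set of points $x$. Hence they hold, with one norm and one $k$, on a compact set $Q\subset A'$ of positive measure and diameter less than $1/k$. In particular, $a\cdot\varphi$ is $\|a\|$-Lipschitz on $Q$.

Let $\mathcal A$ be a finite $\eta$-net in the unit sphere of $\|\cdot\|$. Take $x\in Q$ and $r=2^{-j}\le r_0/4$, and let $Z$ be a maximal $\eta r$-separated subset of $Q\cap B(x,r)$. Since $Z$ has fewer than $n$ points, some $a$ with $\|a\|=1$ annihilates all the vectors $\varphi(z)-\varphi(x)$, $z\in Z$. Then $|a\cdot(\varphi(y)-\varphi(x))|\le\eta r$ on $Q\cap B(x,r)$. Consequently some $a'\in\mathcal A$ satisfies
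$$|a'\cdot(\varphi(y)-\varphi(x))|\le2\eta r\qquad(y\in Q\cap B(x,r)). \tag{3}$$

For fixed $a'$ and $j$, the points $x\in Q$ satisfying (3) form a closed set. For each $x$, some $a'$ works for infinitely many $j$. So one $a'$ works for infinitely many $j$ at every point of a compact set $P\subset Q$ of positive measure. The function $v=a'\cdot\varphi|_P$ satisfies (ii), and it satisfies (i) by Proposition 4.1(i). □

The essential step is to pass from functions that are nearly flat at some scales to functions that take finitely many values.

**Proposition 4.3.** *For every $\varepsilon>0$ there are a compact set $A\subset S$ with $\mu(S\setminus A)<\varepsilon$ and a 2-Lipschitz function $g:X\to[-\varepsilon,\varepsilon]$ such that:*

(i) *$g(A)$ is finite, and for some $\rho>0$ the function $g$ is constant on $B(x,\rho)$ for each $x\in A$;*

(ii) *each $x\in A$ admits a $y$ with $d(x,y)<\varepsilon$ and $|g(y)-g(x)|>d(x,y)/2$.*

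*Proof.* Choose an integer $J$ with $C\mu(X)/J<\varepsilon/4$, and put $\eta=1/(16J)$. A maximal disjoint family of sets given by Proposition 4.2 is countable and covers almost all of $S$. Take finitely many of them, $P_1,\dots,P_l$, with functions $v_1,\dots,v_l$, so that their union $A_0$ satisfies $\mu(S\setminus A_0)<\varepsilon/4$.

Let $\tau\in(0,\varepsilon)$ be smaller than the mutual distances of the sets $P_i$. On $P_i$ put $v=\operatorname{dist}(v_i,\tau\mathbb Z)$. This defines a 1-Lipschitz function on $A_0$, which we extend to a 1-Lipschitz function $v:X\to[0,\tau/2]$. For each real $t$ and all $s$ near $t$,
$$|\operatorname{dist}(s,\tau\mathbb Z)-\operatorname{dist}(t,\tau\mathbb Z)|=|s-t|.$$
Hence $\operatorname{Lip}v>1/2$ a.e. on $A_0$. Also, Proposition 4.2(ii) holds for $v$ with $A_0$ in place of $P$.

Choose a compact set $A_1\subset A_0$ with $\mu(A_0\setminus A_1)<\varepsilon/4$ on which $\operatorname{Lip}v>1/2$ everywhere. By compactness there is $\delta\in(0,\varepsilon/4)$ such that each $x\in A_1$ admits a $y$ with
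$$d(x,y)<\varepsilon,\qquad|v(y)-v(x)|>d(x,y)/2+4\delta. \tag{4}$$

Let $x\in A_1$, and let $r\le\min\{r_0,\delta\}$ be a radius as in Proposition 4.2(ii). Divide the region $\{r/2<d(x,\cdot)\le3r/4\}$ into $J$ annuli of equal width. One of them has measure at most $\mu(B(x,r))/J$. By (2), we obtain closed balls $B'\subset B\subset B(x,r)$ centered at $x$, whose radii differ by $r/(4J)$, with
$$\mu(B\setminus B')\le C\mu(B)/J.$$
By Vitali's theorem, finitely many disjoint balls $B_j$ of this kind cover $A_1$ up to a set of measure less than $\varepsilon/4$. Denote the associated data by $x_j$, $r_j$, $B_j'$. The compact set $A=A_1\cap\bigcup_jB'_j$ satisfies $\mu(S\setminus A)<\varepsilon$.

Define $g_0=v(x_j)$ on $A\cap B_j'$. On this set $|g_0-v|\le2\eta r_j\le\delta$. If $y\in A\cap B_i'$ and $z\in A\cap B_j'$ with $i\ne j$, then $d(y,z)\ge\max\{r_i,r_j\}/(4J)$. Therefore
$$|g_0(y)-g_0(z)|\le d(y,z)+2\eta(r_i+r_j)\le2d(y,z).$$
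Extend $g_0$ to a 2-Lipschitz function on $X$, and let $g_1$ be the median of $v-\delta$, $g_0$ and $v+\delta$. Then $g_1$ is 2-Lipschitz, $g_1=g_0$ on $A$, and $|g_1-v|\le\delta$ on $X$.

Finally, let $G$ be an open neighborhood of the finite set $g_0(A)$ with $\mathcal L^1(G)\le\delta$, and put
$$g(x)=\int_0^{g_1(x)}\mathbf 1_{\mathbb R\setminus G}(t)\,dt.$$
This function is 2-Lipschitz and satisfies (i). Since $|g-v|\le2\delta$, we have $|g|\le\varepsilon$, and (ii) follows from (4). □

We now add such functions at rapidly decreasing scales, in the spirit of [2, Section 4].

*Proof of Theorem 4.1.* We construct compact sets $S\supset W_1\supset W_2\supset\cdots$ and functions $u_k:X\to\mathbb R$ such that:

(a) $\operatorname{LIP}(u_k)\le3-2^{-k}$;

(b) $u_k(W_k)$ is finite, and for some $s_k>0$ the function $u_k$ is constant on $B(x,s_k)$ for each $x\in W_k$;

(c) each $x\in W_k$ admits a $y$ with $d(x,y)<1/k$ and $|u_k(y)-u_k(x)|>d(x,y)/2$.

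Once $u_k$ is constructed, we choose $\delta_k>0$ so small that (c) holds with $d(x,y)/2+2\delta_k$ in place of $d(x,y)/2$, and so that $\delta_k\cdot\#u_k(W_k)\le1/k$.

The pair $(W_1,u_1)$ is given by Proposition 4.3 with $\varepsilon=\min\{1,\mu(S)/4\}$. Given $(W_k,u_k)$, apply that proposition with
$$\varepsilon=2^{-k-3}\min\{1,s_k,\mu(S),\delta_1,\dots,\delta_k\}$$
to obtain $A$ and $g$. Put
$$\chi=\min\{1,[2-4d(\cdot,W_k)/s_k]_+\},\qquad u_{k+1}=u_k+\chi g,\qquad W_{k+1}=W_k\cap A .$$
For $x\in W_{k+1}$ we have $u_{k+1}=u_k(x)+g$ on $B(x,s_k/4)$. This gives (b) and (c).

To check (a), take $y,z\in X$. If $\chi(y)=\chi(z)=0$, the increment of $u_{k+1}$ is that of $u_k$. So assume $\chi(y)>0$, that is, $d(y,W_k)<s_k/2$. There are two cases.

- If $d(y,z)<s_k/2$, then $u_k(y)=u_k(z)$, and $\chi g$ is $(2+4\varepsilon/s_k)$-Lipschitz.
- If $d(y,z)\ge s_k/2$, then the increment of $\chi g$ is at most $2\varepsilon\le(4\varepsilon/s_k)\,d(y,z)$.

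Since $4\varepsilon/s_k\le2^{-k-1}$, property (a) follows.

The functions $u_k$ converge uniformly to a 3-Lipschitz function $u$, and $|u-u_k|\le\delta_k$. The compact set $W=\bigcap_kW_k$ has measure at least $\mu(S)/2$. By the choice of $\delta_k$, we have $\operatorname{Lip}u\ge1/2$ on $W$, and
$$\mathcal L^1(u(W))\le2\delta_k\cdot\#u_k(W_k)\le2/k\qquad\text{for all }k .$$
This contradicts (S) with $N=u(W)$. □

## 5. Slopes and multipliers in vector optimization

We can now answer the question of the introduction.

**Theorem 5.1.** *Let $\dim Y\ge2$ and $\operatorname{int}K\neq\emptyset$. The following are equivalent.*

(i) *$X$ is a Lipschitz differentiability space.*

(ii) *Every Lipschitz map $f:X\to Y$ satisfies ${}^-|\nabla f|=m_f$ a.e.*

(iii) *Every Lipschitz map $f:X\to Y$ satisfies $m_f=0$ at all its global Pareto minima outside a null set.*

(iv) *Property (S) holds.*

In particular, the multiplier rule for two objectives implies the lower formula for every Banach target whose cone has interior points. The next theorem shows that the rule can fail on nearly all of $X_s$.

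**Theorem 5.2.** *Let $\dim Y\ge2$, $\operatorname{int}K\ne\emptyset$ and $\mu(X_s)>0$. For every $\varepsilon>0$ there are a compact set $W\subset X_s$ with $\mu(X_s\setminus W)<\varepsilon$ and a Lipschitz map $f:X\to Y$ such that every point of $X$ is a global Pareto minimum of $f$, while $\inf_Wm_f>0$.*

Call $(W,u)$ a *singular pair* if $W\subset X$ is compact, $u:X\to\mathbb R$ is Lipschitz, $\mathcal L^1(u(W))=0$ and $\inf_W|\nabla(-u)|>0$. By inner regularity, (S) fails exactly when there is a singular pair with $\mu(W)>0$.

Both theorems depend on two auxiliary results. The first adapts Zahorski's construction with nested open sets [19].

**Proposition 5.1.** *Let $(W,u)$ be a singular pair. Let $c>0$ and $\Sigma\subset\{1,-1\}$ be such that $|\nabla(-\sigma u)|>c$ on $W$ for each $\sigma\in\Sigma$. Let $(b_k)$ be a sequence in the unit ball of a Banach space $Z$. Then there is a 1-Lipschitz map $h:\mathbb R\to Z$ with the following properties.*

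(i) *For each $x\in W$ and $\sigma\in\Sigma$ there are points $y_k\to x$ such that*
$$\sigma(u(y_k)-u(x))>c\,d(x,y_k),\qquad\Big\|\frac{h(u(y_k))-h(u(x))}{u(y_k)-u(x)}-b_k\Big\|\le\frac2k .$$

(ii) *If $b_k\to0$ weakly, then $\operatorname{Lip}(\lambda\circ h\circ u)=0$ on $W$ for every $\lambda\in Z^*$.*

*Proof.* We choose radii $r_k\downarrow0$ inductively, starting from $r_1=1$, and put $G_k=\{t:\operatorname{dist}(t,u(W))<r_k\}$. Given $r_k$, compactness provides $\delta_k>0$ such that each $x\in W$ and $\sigma\in\Sigma$ admit a point $y_k$ with
$$d(x,y_k)<1/k,\qquad\sigma(u(y_k)-u(x))>c\,d(x,y_k),\qquad\delta_k<|u(y_k)-u(x)|<r_k .$$
Since $u(W)$ is compact and null, we can choose $r_{k+1}<r_k/2$ with $\mathcal L^1(G_{k+1})\le\delta_k/k$. Put
$$h(t)=\sum_kb_k\int_0^t\mathbf 1_{G_k\setminus G_{k+1}}(s)\,ds .$$
This map is 1-Lipschitz. The interval between $u(x)$ and $u(y_k)$ lies in $G_k$, and $G_{k+1}$ occupies at most the fraction $1/k$ of it. This proves (i).

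If $t\in u(W)$ and $|t'-t|<r_k$, then $|\lambda(h(t')-h(t))|\le|t'-t|\sup_{j\ge k}|\lambda(b_j)|$. This proves (ii). □

**Proposition 5.2.** *Let $\dim Y\ge2$ and $\operatorname{int}K\neq\emptyset$, and let $(W,u_0)$ be a singular pair. Then there is a Lipschitz map $f:X\to Y$ for which every point is a global Pareto minimum and $\inf_Wm_f>0$.*

*Proof.* Apply Proposition 5.1 to $u_0$ with $Z=\mathbb R$, $b_k=(-1)^k$ and $\Sigma=\{1\}$, obtaining a function $h_0$. Put $u=h_0\circ u_0$. Then $u(W)$ is null. Considering even and odd $k$, we see that both $|\nabla u|$ and $|\nabla(-u)|$ exceed some $c>0$ on $W$. Apply the proposition again to $u$, with the same $b_k$ and with $\Sigma=\{1,-1\}$, obtaining a function $h$.

Fix $e\in\operatorname{int}K$ and put $\beta=-\Delta_{-K}(-e)>0$. The unit sphere of $Y$ is connected, so it is not covered by its disjoint closed intersections with $K$ and $-K$. Hence there is $w\notin K\cup(-K)$. Choose $\kappa>0$ such that $w+\theta e\notin K\cup(-K)$ whenever $|\theta|\le\kappa$, and define
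$$f(x)=u(x)\,w+\kappa\,h(u(x))\,e .$$
Since $h$ is 1-Lipschitz, $f(y)-f(x)=(u(y)-u(x))(w+\theta e)$ for some $\theta$ with $|\theta|\le\kappa$. So distinct values of $f$ are incomparable, and every point is a global Pareto minimum.

Let $x\in W$ and $\lambda\in\Lambda$. Choose $\sigma\in\{1,-1\}$ with $\sigma\lambda(w)\le0$, and take the corresponding points $y_k$ for those $k>2$ with $(-1)^k=-\sigma$. Then
$$(u(y_k)-u(x))\lambda(w)\le0,\qquad h(u(y_k))-h(u(x))\le-(1-2/k)\,|u(y_k)-u(x)| .$$
By (1) it follows that
$$\lambda(f(x)-f(y_k))\ge\kappa\beta c\,(1-2/k)\,d(x,y_k).$$
Thus $m_f\ge\kappa\beta c$ on $W$. □

*Proof of Theorem 5.1.* The implication (i)⇒(ii) is Theorem 3.1. The implication (ii)⇒(iii) holds because the lower slope vanishes at Pareto minima. Proposition 5.2 gives (iii)⇒(iv), and Theorem 4.1 gives (iv)⇒(i). □

*Proof of Theorem 5.2.* Let $E\subset X_s$ be a Borel set of positive measure. Then $(X,d,\mu|_E)$ is not a Lipschitz differentiability space. By Theorem 4.1 there is a singular pair whose compact set lies in $E$ and has positive measure.

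By exhaustion, there are finitely many singular pairs $(W_j,u_j)$ with disjoint $W_j\subset X_s$ such that $W=\bigcup_jW_j$ satisfies $\mu(X_s\setminus W)<\varepsilon$. Choose bounded neighborhoods $V_j$ of the $W_j$ at positive mutual distances. The function equal to $u_j$ on $V_j$ is Lipschitz on $\bigcup_jV_j$. Extend it to a Lipschitz function $u_0$ on $X$. Then $(W,u_0)$ is a singular pair, and Proposition 5.2 applies. □

In Euclidean space the result takes the following form.

**Corollary 5.1.** *Let $X=\mathbb R^p$ with the Euclidean distance and a finite Borel measure $\mu$. Let $\dim Y\ge2$ and $\operatorname{int}K\neq\emptyset$. Then the conditions of Theorem 5.1 hold if and only if $\mu\ll\mathcal L^p$.*

*Proof.* Sufficiency follows from Rademacher's theorem. Conversely, let $(U,\varphi)$ be a chart of positive measure. For a.e. $x\in U$ the identity map has a derivative $A_x:\mathbb R^n\to\mathbb R^p$ with respect to $\varphi$; in particular $n\geq1$. Let $L=\operatorname{LIP}(\varphi)$.

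Suppose that $A_x$ has a nontrivial kernel on a set of positive measure. Apply Proposition 2.2 there with $\Phi_x(v)=2L|A_xv|-|v|$. Along the resulting fragment, $v=(\varphi\circ\gamma)'$ satisfies
$$|v|\le L|\gamma'|=L|A_\gamma v|<|v|/2$$
almost everywhere, which is absurd. So $A_x$ is injective a.e.

Applying a left inverse of $A_x$ to the relation $y-x=A_x(\varphi(y)-\varphi(x))+o(|y-x|)$ shows that $\varphi$ is differentiable at $x$ in the usual sense. Hence condition (i) of Theorem 5.1 implies that every real Lipschitz function on $\mathbb R^p$ is differentiable $\mu$-a.e. in the usual sense. By the converse of Rademacher's theorem [12, Theorem 1.14], this property forces $\mu\ll\mathcal L^p$. □

## 6. Upper slopes and differentiability of vector-valued maps

By Proposition 2.1, the upper formula imposes no condition on $X$ when $\dim Y<\infty$. For infinite-dimensional reflexive targets it detects the differentiability of $Y$-valued maps, a property studied in [4, 6, 8].

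In this section $K$ may have empty interior. We assume that it is *normal*: for some constant $\mathcal N$, the relation $0\le z\le z'$ implies $\|z\|\le\mathcal N\|z'\|$. If $z\le b$ and $-z\le b'$, then $0\le z+b'\le b+b'$. Since $d_{-K}(z)=\inf\{\|b\|:z\le b\}$, we obtain
$$\|z\|\le C_K\big(d_{-K}(z)+d_{-K}(-z)\big),\qquad C_K:=1+\mathcal N. \tag{5}$$

**Theorem 6.1.** *Let $Y$ be reflexive and infinite-dimensional, and let $K$ be normal. The following are equivalent.*

(i) *Every Lipschitz map $f:X\to Y$ satisfies ${}^+|\nabla f|=M_f$ a.e.*

(ii) *$X$ is a Lipschitz differentiability space, and every Lipschitz map $X\to Y$ is differentiable a.e. on each chart.*

*Proof.* At a point of differentiability, the difference quotients approach a bounded subset of a finite-dimensional space. So (ii)⇒(i) follows from Proposition 2.1.

Assume (i), and suppose that $X$ is not a Lipschitz differentiability space. By Theorem 4.1 there is a singular pair $(W,u)$ with $\mu(W)>0$. Choose $c>0$ with $|\nabla(-u)|>c$ on $W$, and a weakly null sequence $(b_k)$ of unit vectors in $Y$. By (5), after changing signs, we may assume $d_{-K}(-b_k)\ge1/(2C_K)$.

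Let $h$ be given by Proposition 5.1 with $\Sigma=\{1\}$, and put $f=h\circ u$. Part (i) of that proposition gives ${}^+|\nabla f|\ge c/(2C_K)$ on $W$, while part (ii) gives $M_f=0$ on $W$. This is a contradiction.

Now let $(U,\varphi)$ be a chart and let $f:X\to Y$ be Lipschitz. The closed span $Y_0$ of $f(X)$ is separable and reflexive, so $Y_0^*$ has a countable dense $\mathbb Q$-linear subspace. For a.e. $x\in U$, the function $\lambda\circ f$ is differentiable at $x$ for all $\lambda$ in this subspace, and
$$|D(\lambda\circ f)(x)|_x\le\|\lambda\|\operatorname{LIP}(f).$$
By reflexivity, the map $\lambda\mapsto D(\lambda\circ f)(x)$ extends to the adjoint of a linear map $T_x:\mathbb R^n\to Y_0$. By density,
$$\operatorname{Lip}\big(\lambda\circ(f-T_x\circ\varphi)\big)(x)=0\qquad\text{for all }\lambda\in Y^* .$$

Apply (i) to the maps $\pm(f-T\circ\varphi)$, where $T$ ranges over a countable dense set of linear maps $\mathbb R^n\to Y_0$. By (5), for a.e. $x\in U$ and all such $T$,
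$$\operatorname{Lip}(f-T\circ\varphi)(x)\le C_K\big(M_{f-T\circ\varphi}(x)+M_{T\circ\varphi-f}(x)\big)\le2C_K\|T-T_x\|\operatorname{LIP}(\varphi).$$
Letting $T\to T_x$, we get $\operatorname{Lip}(f-T_x\circ\varphi)(x)=0$. The derivative is unique because $\varphi$ is independent at $x$. □

**Remark 6.1.** *(i) Caamaño, Eriksson-Bique and Soultanis [8] characterize the differentiability of Banach-valued maps by gradients along fragments. The device of adding linear functions of the chart also appears there. Their condition includes the scalar criterion of [3]. The upper formula, by contrast, is automatic for scalar functions, and we obtain the charts from Theorem 4.1.*

*(ii) Reflexivity cannot simply be omitted. Let $X=[0,1]$ with Lebesgue measure, and let $Y=c_0$ with its positive cone. For a Lipschitz map $f$, take $\Lambda_0$ as in Section 3 and put $G=\sup_{\lambda\in\Lambda_0}|(\lambda\circ f)'|$. Then $d_{-K}(f(t)-f(t'))\le|\int_t^{t'}G|$, so ${}^+|\nabla f|\le G\le M_f$ a.e. Thus condition (i) of Theorem 6.1 holds, although $t\mapsto(k^{-1}\sin kt)_{k\ge1}$ is nowhere differentiable.*

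## References

[1] L. Ambrosio, B. Kirchheim, Rectifiable sets in metric and Banach spaces. Math. Ann. 318 (2000), 527–555.

[2] D. Bate, Structure of measures in Lipschitz differentiability spaces. J. Amer. Math. Soc. 28 (2015), 421–482.

[3] D. Bate, S. Eriksson-Bique, E. Soultanis, Fragment-wise differentiable structures. arXiv:2402.11284, version of September 2026.

[4] D. Bate, S. Li, Differentiability and Poincaré-type inequalities in metric measure spaces. Adv. Math. 333 (2018), 868–930.

[5] D. Bate, G. Speight, Differentiability, porosity and doubling in metric measure spaces. Proc. Amer. Math. Soc. 141 (2013), 971–985.

[6] D. Bate, P. Wald, Shortcut Laakso spaces, pure PI unrectifiability and differentiability of Lipschitz functions. arXiv:2510.25715.

[7] E. M. Bednarczuk, A. Y. Kruger, Error bounds for vector-valued functions on metric spaces. Vietnam J. Math. 40 (2012), 165–180.

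[8] I. Caamaño, S. Eriksson-Bique, E. Soultanis, Embeddability and rectifiability of Lipschitz differentiability spaces. arXiv:2609.06700.

[9] J. Cheeger, Differentiability of Lipschitz functions on metric measure spaces. Geom. Funct. Anal. 9 (1999), 428–517.

[10] J. Cheeger, B. Kleiner, A. Schioppa, Infinitesimal structure of differentiability spaces, and metric differentiation. Anal. Geom. Metr. Spaces 4 (2016), 104–159.

[11] E. De Giorgi, A. Marino, M. Tosques, Problemi di evoluzione in spazi metrici e curve di massima pendenza. Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. 68 (1980), 180–187.

[12] G. De Philippis, F. Rindler, On the structure of $\mathcal A$-free measures and applications. Ann. of Math. 184 (2016), 1017–1039.

[13] T. X. D. Ha, Slopes of a vector-valued map and applications. Preprint, December 2015.

[14] J. Heinonen, P. Koskela, N. Shanmugalingam, J. T. Tyson, *Sobolev Spaces on Metric Measure Spaces*. Cambridge University Press, 2015.

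[15] S. Keith, A differentiable structure for metric measure spaces. Adv. Math. 183 (2004), 271–315.

[16] M. E. Mera, M. Morán, D. Preiss, L. Zajíček, Porosity, σ-porosity and measures. Nonlinearity 16 (2003), 247–255.

[17] A. Schioppa, Derivations and Alberti representations. Adv. Math. 293 (2016), 436–528.

[18] A. Zaffaroni, Degrees of efficiency and degrees of minimality. SIAM J. Control Optim. 42 (2003), 1071–1086.

[19] Z. Zahorski, Sur l'ensemble des points de non-dérivabilité d'une fonction continue. Bull. Soc. Math. France 74 (1946), 147–178.
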